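# Accelerated Iterative Hard Thresholding under a One-Sided Isometry Condition, with Tight Deterministic Bounds for Large Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Blumensath proved that every accelerated iterative hard thresholding (AIHT) method recovers $k$-sparse vectors in $\mathbb R^N$ at a linear rate when the step-size and the restricted isometry constants satisfy $\beta_{2k}\le\mu^{-1}<1.5\alpha_{2k}$. We give an acceleration for which the one-sided condition $\beta_1<2\alpha_{2k}$ suffices, whatever the step-size. Here $\beta_1$ is the largest squared column norm. If this condition holds with a fixed margin and known constants, the method reaches $L\le k$ bits of accuracy, or its noise floor, in
$$O\big(k^{1/3}(L\log(N/k))^{2/3}\big)$$
iterations. Each iteration uses at most five matrix-vector products and the exact solution of a convex quadratic program that needs no further access to the matrix. The guarantee extends to all matrices with the $\ell_2$ robust null space property. We also prove a matching lower bound. If $k\ge C(L\log(N/k))^4$ and there are at least $Ck\log(N/k)$ measurements, no deterministic algorithm can improve the worst-case number of products by more than a constant factor.

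**Index Terms.** Compressed sensing, iterative hard thresholding, null space property, matrix-vector complexity.

## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^N$ that is well approximated by $k\le N/2$ of its entries has to be estimated from measurements
$$y=\Phi x+e\in\mathbb R^M,\tag{1}$$
where $e$ is noise. Let $\alpha_s$ and $\beta_s$ be the best constants such that
$$\alpha_s\|h\|_2^2\le\|\Phi h\|_2^2\le\beta_s\|h\|_2^2$$
for all $s$-sparse $h$. After rescaling $\Phi$, the usual restricted isometry constant is $\delta_s=(\beta_s-\alpha_s)/(\beta_s+\alpha_s)$.

Two standard estimators are $\ell_1$ minimisation and iterative hard thresholding (IHT) [2]. The latter repeats the step
$$\tilde x^{n+1}=H_k\big(x^n+\mu\Phi^T(y-\Phi x^n)\big),\tag{2}$$
where $H_k$ keeps $k$ entries of largest modulus. Blumensath [1] allowed $\tilde x^{n+1}$ to be replaced by any $k$-sparse vector whose residual is no larger. He showed that all these accelerated (AIHT) methods converge linearly to the noise level if $\beta_{2k}\le\mu^{-1}<1.5\alpha_{2k}$, which requires $\delta_{2k}<1/5$.

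Better constants are known for particular methods. Garg and Khandekar [3] obtained $\delta_{2k}<1/3$ for IHT, and Xie [4] raised this to about $0.357$. Foucart [5] proved recovery by hard thresholding pursuit for $\delta_{3k}<1/\sqrt3$, and Zhao and Luo [6] reached $\delta_{3k}<(\sqrt5-1)/2$ for IHT. For $\ell_1$ minimisation, Cai and Zhang [7] found the sharp condition $\delta_{2k}<1/\sqrt2$.

All these conditions restrict $\beta_{2k}$, which is fragile. Appending a row with all entries equal to $\sqrt\theta$ loses no information and increases $\beta_1$ by only $\theta$, yet it forces $\beta_{2k}\ge2\theta k$. Methods that exchange one index at a time tolerate this, but their iteration bounds are proportional to $k$ [8]. Restarted first-order methods converge linearly under null space conditions [9], [10], so their cost bounds are proportional to the number $L$ of bits required.

The closest work on iteration counts comes from optimisation. Liu, Zhao, Xu, Yue and Fang [11] obtained cube-root gradient complexity for quadratics of bounded trace. Karmarkar, O'Carroll and Sidford [12] solved $\ell_2$-$\ell_1$ matrix games to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ products, up to logarithmic factors, by reusing a learned model of the matrix. This matches a lower bound of Kornowski and Shamir [13], again up to logarithms. Sparse recovery corresponds to $\varepsilon\approx k^{-1/2}$, so these works already point to the exponent $1/3$. However, restarting a game solver for each bit has a cost linear in $L$, and these results leave the dependence on $N$ undetermined.

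This paper determines the joint dependence on sparsity, dimension and precision. Put
$$\ell=\lceil\log_2(2N/k)\rceil .$$
Theorem 1 gives an AIHT method that, when $\beta_1<2\alpha_{2k}$ with a fixed margin and known constants, needs $O(k^{1/3}(L\ell)^{2/3})$ iterations for $L\le k$ bits. Over this range the number of guaranteed bits grows like $n^{3/2}$, until the noise floor is reached. Theorem 2 shows that all three exponents are optimal for deterministic algorithms when $k\ge C(L\ell)^4$ and $M\ge Ck\ell$, with no logarithmic gap.

## 2. Acceleration of IHT with memory

Following [1], an AIHT method starts at $x^0=0$, computes (2), and then chooses $x^{n+1}$ such that

1) $x^{n+1}$ is $k$-sparse,
2) $\|y-\Phi x^{n+1}\|_2\le\|y-\Phi\tilde x^{n+1}\|_2$.

These two conditions alone cannot give a one-sided theorem. Take disjoint sets $S,T$ of size $k$, let $b=\sqrt\theta(1_S+\frac12 1_T)$ with $\theta k>4$, and let $\Phi^T\Phi=I+bb^T$, $x=1_T$, $e=0$. Then $\alpha_{2k}\ge1$ and $\beta_1=1+\theta$. Suppose that $\mu\le1/\beta_{2k}$ and $x^n=c1_S$ with $0\le c\le c_*=\theta k/(2+2\theta k)$. The argument of $H_k$ in (2) has equal entries in $[\mu\theta k/2,c_*]$ on $S$. All its other entries have modulus at most $\mu(1+\theta k/4)$, which is smaller. Hence IHT never leaves $S$. Neither does its refinement by least squares on the selected support, which returns $c_*1_S$.

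We therefore construct $k$-sparse candidates $z^n$ and add the condition

3) $\|y-\Phi x^{n+1}\|_2\le\|y-\Phi z^{n+1}\|_2$.

Taking the better of $\tilde x^{n+1}$ and $z^{n+1}$ satisfies all three conditions. Any further $k$-sparse improvement is still allowed.

The construction uses $k$, $\beta_1$ and two constants $0\le\rho<1$ and $\tau>0$, specified in Section 3. Any upper bound on $\beta_1$ may be used in its place throughout. If $y=0$ we put $z^n=0$. Otherwise the iterations are grouped into stages $t=1,2,\dots$, with parameters
$$\eta=\frac{1-\rho}{100},\qquad R_t=2^{2-t}\tau\|y\|_2,\qquad \epsilon_t=\eta R_t,$$
$$s_t=\max\{1,k/t\},\qquad\lambda_t=\frac{R_t}{\eta\sqrt{s_t}},\qquad\omega_t=\frac{\tau^2\lambda_t\sqrt k}{\epsilon_t}.$$
We drop the index $t$ within a stage. Note that
$$s_{t+1}\le s_t\le2s_{t+1},\qquad\sqrt2\,\lambda_{t+1}\le\lambda_t\le2\lambda_{t+1}.\tag{3}$$

Let $\varphi$ be the even function with $\varphi(0)=0$ and
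$$\varphi'(u)=\frac1\ell\sum_{j=0}^{\ell-1}\min\{1,2^ju\}\qquad(u\ge0).$$
It is convex, continuously differentiable, piecewise quadratic and 1-Lipschitz.

The method keeps a candidate $z$, initially zero, which is fixed during each stage. It also keeps a subspace $U\subset\mathbb R^M$, initially $\{0\}$, which is never reset. Let $P_U$ be the orthogonal projection onto $U$, let $\phi_i$ be the columns of $\Phi$, and let $S=\{i:|z_i|>\lambda\}$. Define
$$\begin{aligned}
\psi(v)&=\tfrac12\|v-z\|_2^2+\sum_{i\notin S}\big[\lambda|v_i|+\eta\lambda^2\varphi(v_i/\lambda)\big],\\
\chi_U(v)&=\frac{\eta\lambda}{\beta_1}\sum_{i\notin S}\|P_U\phi_i\|_2^2\,(|v_i|-|z_i|)_+,\\
F_U(v)&=\psi(v)+\chi_U(v)+\omega\|P_U(y-\Phi v)\|_2^2 .
\end{aligned}$$

One iteration consists of the following steps.

(a) Compute the minimiser $v$ of $F_U$.

(b) Compute $g=(I-P_U)(y-\Phi v)$. If $g\ne0$, add $u=g/\|g\|_2$ to the orthonormal basis of $U$ and store $\Phi^Tu$.

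(c) In the first iteration of a stage, put $(\bar v,\bar g)=(v,g)$. Otherwise use the relaxation
$$(\bar v,\bar g)\leftarrow(1-\vartheta)(\bar v,\bar g)+\vartheta(v,g),\qquad\vartheta=\frac{\|\bar g\|_2^2}{\|\bar g\|_2^2+\|g\|_2^2}.$$

(d) If $\tau\|\bar g\|_2\le\epsilon$, end the stage. In that case replace $z$ by $H_k(\bar v)$, provided that $\|H_k(\bar v)-z\|_2\le2R$.

The candidate $z^n$ is the value of $z$ after $n$ iterations.

The function $F_U$ is strongly convex and piecewise quadratic, and it depends on $\Phi$ only through the stored vectors $\Phi^Tu$. Step (a) is thus a convex quadratic program that needs no new products, and we assume it is solved exactly. Together with (2) and the comparison of residuals, an iteration uses at most five products with $\Phi$ or $\Phi^T$. The noise level and the target precision are not inputs.

Several ingredients have precedents. Decreasing thresholds are used in homotopy methods [14], and large entries are left unpenalised in iterative support detection [15]. Step (c) is minimal residual smoothing [16]. The function $\varphi$ imitates an entropy, whose local norms are central to [12]. The term $\chi_U$ is modelled on second-order corrections for multiplicative weights [17].

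## 3. Theoretical analysis

The matrix $\Phi$ has the $\ell_2$ robust null space property [18] with constants $\rho<1$ and $\tau$ if
$$\|h_\Gamma\|_2\le\frac{\rho}{\sqrt k}\|h_{\Gamma^c}\|_1+\tau\|\Phi h\|_2\qquad\text{for all }h\text{ and all }|\Gamma|\le k.\tag{4}$$
Taking $h$ to be a coordinate vector gives $\tau^2\beta_1\ge1$. Taking $h$ to be $2k$-sparse, with $\Gamma$ indexing its $k$ largest entries, gives $\alpha_{2k}\ge(1-\rho)^2/(2\tau^2)>0$. We also use the inequality [19, Proposition 3.5]
$$\|\Phi h\|_2\le\sqrt{\beta_k}\,\big(\|h\|_2+\|h\|_1/\sqrt k\big)\qquad\text{for all }h.\tag{5}$$

The following lemma relates (4) to isometry constants. Part (i) uses Maurey's sampling argument, as in [20], [21]. Part (ii) is a form of the result of [7].

**Lemma 1.**

(i) If $\beta_1<2\alpha_{2k}$, then (4) holds with $\rho=\sqrt{\beta_1/\alpha_{2k}-1}$ and $\tau=\alpha_{2k}^{-1/2}$.

(ii) If $\delta_{2k}<1/\sqrt2$, then (4) holds for some $\rho<1$ and $\tau$.

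*Proof.* (i) Let $w=h_{\Gamma^c}$, which we may assume is nonzero. Consider the random vector with a single nonzero entry, equal to $\|w\|_1\operatorname{sgn}(w_i)$ in position $i$ with probability $|w_i|/\|w\|_1$. Let $v$ be the average of $k$ independent copies. Then $v$ is $k$-sparse, $\mathbb Ev=w$, and $\|v\|_2^2\ge\|v\|_1^2/k=\|w\|_1^2/k$. Hence
$$\alpha_{2k}\big(\|h_\Gamma\|_2^2+\|w\|_1^2/k\big)\le\mathbb E\|\Phi(h_\Gamma+v)\|_2^2\le\|\Phi h\|_2^2+\beta_1\|w\|_1^2/k .$$
Rearranging and taking square roots gives (4).

(ii) Scale $\Phi$ so that its constants of order $2k$ are $1\pm\delta$. Choose $0<\rho<1$ with $\kappa=1-\delta\sqrt{1+\rho^{-2}}>0$. It suffices to treat the case where $\Gamma$ indexes the $k$ largest entries of $h$ and $\|h_{\Gamma^c}\|_1<\sqrt k\|h_\Gamma\|_2/\rho$.

Put $b=\|h_\Gamma\|_2/(\rho\sqrt k)$. Then $h_{\Gamma^c}$ lies in the polytope $\{v\in\mathbb R^{\Gamma^c}:\|v\|_\infty\le b,\ \|v\|_1\le kb\}$. Its vertices $v$ are $k$-sparse with $\|v\|_2\le\|h_\Gamma\|_2/\rho$, so they satisfy
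$$\langle\Phi h_\Gamma,\Phi(h_\Gamma+v)\rangle\ge\|h_\Gamma\|_2^2-\delta\|h_\Gamma\|_2\|h_\Gamma+v\|_2\ge\kappa\|h_\Gamma\|_2^2 .$$
Averaging over vertices gives $\kappa\|h_\Gamma\|_2\le\sqrt{1+\delta}\,\|\Phi h\|_2$. ∎

Let $T$ index the $k$ largest entries of $x$, and put
$$E=\|x_{T^c}\|_2+\frac{\|x_{T^c}\|_1}{\sqrt k}+\tau\|e\|_2,\qquad\tilde e=\Phi x_{T^c}+e .$$

**Theorem 1.** Let $\Phi$ satisfy (4), let $y=\Phi x+e$ with $x$ and $e$ arbitrary, and construct $z^n$ as in Section 2. For an integer $L\ge1$ put
$$n^\star=\frac{C}{(1-\rho)^{5/2}}\min\Big\{\big(\tau^2\beta_1\max\{k,L\}\big)^{1/3}(L\ell)^{2/3},\ \ L\sqrt{\tau^2\beta_k\,\ell}\Big\},\tag{6}$$
where $C$ is an absolute constant. Then, for all $n\ge n^\star$,
$$\|x-z^n\|_2\le\max\Big\{10\cdot2^{-L}\tau\|y\|_2,\ \frac{500E}{1-\rho}\Big\}.\tag{7}$$
Moreover, for any step-sizes, every AIHT method that satisfies conditions 1)–3) obeys
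$$\|x_T-x^n\|_2\le c\max\{\|\tilde e\|_2,\,2^{-L}\|y\|_2\},\qquad c=\frac1{\sqrt{\alpha_{2k}}}\Big(2+\frac{500\tau\sqrt{\beta_{2k}}}{1-\rho}\Big),\tag{8}$$
for all $n\ge n^\star$.

Once $2^{-L}\|y\|_2\le\|\tilde e\|_2$, inequalities (8) and (5) give a bound of the form proved in [1]:
$$\|x-x^n\|_2\le(1+c\sqrt{\beta_{2k}})\|x_{T^c}\|_2+c\sqrt{\beta_{2k}}\,\frac{\|x_{T^c}\|_1}{\sqrt k}+c\|e\|_2 .$$
The constant $\beta_{2k}$ appears here but is subject to no hypothesis. It is absent from (7), so $z^n$ has the better guarantee when $\beta_{2k}$ is large.

Under Lemma 1(i) we have $\tau^2\beta_1<2$, so $n^\star=O(k^{1/3}(L\ell)^{2/3})$ for fixed $\rho$ and $L\le k$. Since conditions 1) and 2) are retained, the theorem of [1] also applies whenever its hypothesis holds.

*Proof.* Let $J$ be the largest $t\le L$ with $E\le\epsilon_t$, and let $J=0$ if there is none. By (4),
$$\|x\|_2\le\tau\|y\|_2+E=R_1/2+E.\tag{9}$$
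We assume $J\ge1$ until Step 5. Put $p_0=q_0=0$ and
$$p_t=\frac2{\lambda_t}\Big(\sum_{i\in T:\,|x_i|\le2\lambda_t}|x_i|+\sqrt k\,E\Big),\qquad q_t=s_t+p_t\qquad(1\le t\le J).$$
By (3), any sum of the numbers $1/\lambda_t$ over distinct stages is at most four times its largest term. Each $i\in T$ therefore contributes at most $16$ to $\sum_tp_t$. The terms containing $E$ contribute at most $8\sqrt k\,\epsilon_J/\lambda_J\le8\eta^2k$. Thus
$$\sum_{t\le J}p_t\le18k,\qquad q_t\le19k.\tag{10}$$

We show by induction that each stage $t\le J+1$ is reached, and starts with
$$\|x-z\|_2\le R_t,\qquad\sum_{i\notin T}\min\{1,|z_i|/\lambda_t\}\le3q_{t-1}.\tag{11}$$
For $t=1$ this follows from $z=0$ and (9). Now fix a stage $t\le J$ in which (11) holds. Since $E\le\epsilon\le R/100$,
$$\|z_{T^c}\|_2\le1.01R,\qquad|S\setminus T|\le(1.01R/\lambda)^2\le s.\tag{12}$$

*Step 1: the range of the objective.* If $i\notin S$ and $|x_i|>2\lambda$, then $\lambda|x_i|\le2(x_i-z_i)^2$. Also $\omega\|e\|_2^2\le\lambda\sqrt k\,\tau\|e\|_2$, because $\tau\|e\|_2\le\epsilon$. For every $U$ it follows that
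$$F_U(x)\le\tfrac12R^2+(1+2\eta)\lambda\|x_{S^c}\|_1+\lambda\sqrt k\,\tau\|e\|_2\le3R^2+\lambda^2p_t\le\lambda^2q_t .$$
Every minimiser $v$ computed in this stage therefore satisfies
$$0\le F_U(v)\le\lambda^2q_t,\qquad\|v_{S^c}\|_1\le\lambda q_t.\tag{13}$$

*Step 2: the length of the stage.* Suppose the stage has at least $n+2$ iterations, numbered $0,\dots,n+1$, where $n\ge1$. Let $U_j$ be the subspace at the start of iteration $j$. Let $v^j,g^j,u^j$ be the vectors computed in that iteration, and put $\gamma_j=\|g^j\|_2$.

The $g^j$ are mutually orthogonal, so after iteration $n$ step (c) gives $\|\bar g\|_2^{-2}=\sum_{j=0}^n\gamma_j^{-2}$. The stage has not ended, so this is less than $\tau^2/\epsilon^2$. Hölder's inequality yields
$$n^3\le\frac{\tau^2}{\epsilon^2}\Big(\sum_{j=1}^n\gamma_j\Big)^2,\qquad n^2\le\frac{\tau^2}{\epsilon^2}\sum_{j=1}^n\gamma_j^2 .\tag{14}$$

Put
$$\xi^j=v^j/\lambda,\quad\zeta=z/\lambda,\quad\Delta^j=\xi^j-\xi^{j-1},\quad a^j=\Phi^Tu^j/\sqrt{\beta_1},\quad\sigma=k/N .$$
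Since $y-\Phi v^{j-1}\in U_j$ and $u^j\perp U_j$,
$$\gamma_j=\langle u^j,\Phi(v^{j-1}-v^j)\rangle=-\lambda\sqrt{\beta_1}\,\langle a^j,\Delta^j\rangle\qquad(1\le j\le n).\tag{15}$$

The vectors $u$ from all stages are orthonormal. By Bessel's inequality, for each $i$ the squares $(a_i^j)^2$ sum to at most one over the whole run. Let $b_t$ be the sum of $\|a^j_T\|_2^2+\sigma\|a^j\|_2^2$ over all vectors stored in stage $t$. Then
$$\sum_tb_t\le2k.\tag{16}$$

For $i\notin S$ define
$$w_i^j=\sqrt{|\xi_i^j|+\sigma},\qquad d_i^j=\frac{|\Delta_i^j|}{\max\{w_i^j,w_i^{j-1}\}}.$$
We claim that
$$\sum_{j=1}^{n+1}\|\Delta^j\|_2^2\le2q_t,\qquad\sum_{j=1}^{n+1}\|d^j\|_2^2\le\frac{4\ell q_t}{\eta},\qquad\sum_{j=0}^{n}\sum_{i\notin S}(a_i^j)^2(|\xi_i^{j+1}|-|\zeta_i|)_+\le\frac{q_t}{\eta}.\tag{17}$$

To prove this, first observe that for almost every $u$,
$$1+\eta\varphi''(u)\ge\frac{\eta}{2\ell(|u|+\sigma)}.\tag{18}$$
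This is clear for $|u|\ge1$. Otherwise take the largest $j\le\ell-1$ with $2^j|u|<1$. Then $\varphi''(u)\ge2^j/\ell$, and either $2^j\ge1/(2|u|)$ or $2^j=2^{\ell-1}\ge1/\sigma$.

Next, $F_{U_j}$ is a convex function plus the differentiable function
$$\tfrac12\|v-z\|_2^2+\eta\lambda^2\sum_{i\notin S}\varphi(v_i/\lambda).$$
As $v^j$ minimises $F_{U_j}$, the difference $F_{U_j}(v^{j+1})-F_{U_j}(v^j)$ is at least the first-order Taylor remainder of this differentiable function. By (18),
$$F_{U_j}(v^{j+1})-F_{U_j}(v^j)\ge\lambda^2\max\Big\{\tfrac12\|\Delta^{j+1}\|_2^2,\ \frac{\eta}{4\ell}\|d^{j+1}\|_2^2\Big\}.$$
Enlarging the subspace gives
$$F_{U_{j+1}}(v^{j+1})-F_{U_j}(v^{j+1})\ge\eta\lambda^2\sum_{i\notin S}(a_i^j)^2(|\xi_i^{j+1}|-|\zeta_i|)_+ .$$
Add these two inequalities and sum over $0\le j\le n$. The left sides telescope, and (13) gives (17).

We now estimate (15) coordinate by coordinate. For $i\in S$ we use $|a_i^j\Delta_i^j|\le\frac12(a_i^j)^2+\frac12(\Delta_i^j)^2$. For $i\notin S$ we have $|w_i^j-w_i^{j-1}|\le d_i^j$, and hence
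$$\max\{w_i^j,w_i^{j-1}\}\le w_i^{j+1}+d_i^{j+1}+d_i^j .$$
Since $|a_i^j|\le1$, it follows that
$$|a_i^j\Delta_i^j|\le\tfrac12(a_i^j)^2(w_i^{j+1})^2+2(d_i^j)^2+\tfrac12(d_i^{j+1})^2 .$$
Here $(w_i^{j+1})^2\le(|\xi_i^{j+1}|-|\zeta_i|)_++|\zeta_i|+\sigma$. Recall that $S=\{i:|\zeta_i|>1\}$. Using (17) and then (11),
$$\begin{aligned}
\sum_{j=1}^n|\langle a^j,\Delta^j\rangle|
&\le\frac12\sum_{j=1}^n\sum_i(a_i^j)^2\big(\min\{1,|\zeta_i|\}+\sigma\big)+\frac{11\ell q_t}{\eta}\\
&\le\frac{b_t+3q_{t-1}}2+\frac{11\ell q_t}{\eta}\\
&\le\frac{11\ell}{\eta}(3s_t+Q_t),
\end{aligned}$$
where $Q_t=b_t+p_{t-1}+p_t$. Since $\lambda/\epsilon=\eta^{-2}s_t^{-1/2}$, the first inequality in (14) gives
$$n^3\le121\,\eta^{-6}\tau^2\beta_1\ell^2\,\frac{(3s_t+Q_t)^2}{s_t}.\tag{19}$$
In particular, the stage is finite.

For a second bound, use $|S|\le k$, Cauchy–Schwarz, (13) and (10) to get
$$\|\Delta^j\|_1\le\sqrt k\|\Delta^j\|_2+\sqrt{2q_t+k}\,\|d^j\|_2\le\sqrt k\big(\|\Delta^j\|_2+7\|d^j\|_2\big).$$
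By (15) and (5), $\gamma_j\le\lambda\sqrt{\beta_k}\,(2\|\Delta^j\|_2+7\|d^j\|_2)$. The second inequality in (14), together with (17), gives
$$n\le15\,\eta^{-5/2}\sqrt{\tau^2\beta_k\,\ell\,q_t/s_t}.\tag{20}$$

*Step 3: the stage halves the error.* At the end of the stage, $\bar v$ is a convex combination of the $v^j$. Let $\bar f$ be the same combination of the vectors $P_{U_j}(y-\Phi v^j)$, so that $y-\Phi\bar v=\bar f+\bar g$. Put
$$h=\bar v-x,\qquad D=\|h_{T^c}\|_1/\sqrt k,\qquad G=\tau\|\bar f\|_2 .$$
Then $\tau\|\Phi h\|_2\le G+2\epsilon$.

We have $F_{U_j}(v^j)\le F_{U_j}(x)$ and $\chi_{U_j}(x)\le\eta\lambda(\sqrt kR+\|x_{T^c}\|_1)$. Convexity therefore gives
$$\psi(\bar v)+\omega\|\bar f\|_2^2\le\psi(x)+\eta\lambda(\sqrt kR+\|x_{T^c}\|_1)+\omega\|e\|_2^2.\tag{21}$$

Write $\psi(v)=\sum_i\psi_i(v_i)$. Each $\psi_i(u)$ is $\frac12(u-z_i)^2$ plus a $(1+\eta)\lambda$-Lipschitz function that vanishes at zero. Moreover, $\psi_i(u)\ge\lambda|u|-\frac32z_i^2$. This is immediate for $i\notin S$, and for $i\in S$ it follows from
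$$\lambda|u|\le|z_iu|\le\tfrac12(u-z_i)^2+\tfrac32z_i^2 .$$
Use the Lipschitz bound on $T$, this lower bound on $T^c$, and (12). The result is
$$\psi(\bar v)-\psi(x)\ge\lambda\big[\|h_{T^c}\|_1-(1+\eta)\|h_T\|_1-(2+\eta)\|x_{T^c}\|_1\big]-3R^2 .$$
Insert this in (21) and divide by $\lambda\sqrt k$. Since $R^2/(\lambda\sqrt k)\le\epsilon$ and $E\le\epsilon$,
$$D-(1+\eta)\|h_T\|_2+G^2/\epsilon\le6.02\,\epsilon .$$

By (4), $\|h_T\|_2\le\rho D+G+2\epsilon$. Also $G^2/\epsilon\ge2G-\epsilon$. Hence $0.99\big((1-\rho)D+G\big)\le9.04\,\epsilon$, and so
$$D+G+2\epsilon\le\frac{12\epsilon}{1-\rho}.$$
Let $\Gamma$ index the $k$ largest entries of $h$. Then (4) gives $\|h_\Gamma\|_2\le D+G+2\epsilon$, while
$$\|h_{\Gamma^c}\|_2^2\le\|h_{\Gamma^c}\|_1\|h_{\Gamma^c}\|_\infty\le D\|h_\Gamma\|_2 .$$
Thus $\|h\|_2\le17\epsilon/(1-\rho)$. As $H_k(\bar v)$ is a closest $k$-sparse vector to $\bar v$,
$$\|H_k(\bar v)-x\|_2\le2\|h\|_2+\|x_{T^c}\|_2\le0.35R_t\le R_{t+1}.$$

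The test in step (d) is therefore passed, and the first part of (11) holds for $t+1$. The second part follows from (13), (12) and (3):
$$\sum_{i\notin T}\min\{1,|\bar v_i|/\lambda_{t+1}\}\le|S\setminus T|+\lambda_tq_t/\lambda_{t+1}\le3q_t .$$
This completes the induction.

*Step 4: the total number of iterations.* For $t\le J$ we have $s_J\le s_t\le Js_J/t$, and also $k\le Js_J$. By (10) and (16), $\sum_{t\le J}Q_t\le38k$. Hölder's inequality gives
$$\sum_{t\le J}\frac{(3s_t+Q_t)^{2/3}}{s_t^{1/3}}\le3^{2/3}\sum_{t\le J}s_t^{1/3}+\frac{J^{1/3}(38k)^{2/3}}{s_J^{1/3}}\le15Js_J^{1/3}=15J^{2/3}\max\{k,J\}^{1/3}.$$
Similarly $\sum_{t\le J}q_t/s_t\le19J$, so $\sum_{t\le J}\sqrt{q_t/s_t}\le\sqrt{19}\,J$.

Now sum the bounds (19) and (20) over the stages. The two extra iterations per stage are absorbed, because $\tau^2\beta_k\ge\tau^2\beta_1\ge1$. Since $J\le L$, the first $J$ stages take at most $n^\star$ iterations.

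*Step 5: later iterations.* By the test in (d), all later stages together move $z$ by at most $\sum_{t>J}2R_t=4R_{J+1}$, whether or not they terminate. If $J\ge1$, the error for $n\ge n^\star$ is thus at most $5R_{J+1}$. This equals $10\cdot2^{-L}\tau\|y\|_2$ if $J=L$, and is less than $5E/\eta$ if $J<L$. If $J=0$, then (9) bounds the error by $4.5R_1+E\le5E/\eta$. The case $y=0$ is also covered by (9). This proves (7).

Finally, the candidates do not depend on how $y$ is decomposed in (1). Applying (7) to $y=\Phi x_T+\tilde e$ gives
$$\|x_T-z^n\|_2\le\frac{500\tau}{1-\rho}\max\{\|\tilde e\|_2,2^{-L}\|y\|_2\}.$$
Conditions 1) and 3) give
$$\sqrt{\alpha_{2k}}\,\|x_T-x^n\|_2\le\|y-\Phi z^n\|_2+\|\tilde e\|_2\le2\|\tilde e\|_2+\sqrt{\beta_{2k}}\,\|x_T-z^n\|_2 .$$
Together these prove (8). ∎

## 4. Optimality of the iteration count

We now consider deterministic algorithms that receive $y$ and access $\Phi$ through adaptively chosen products $\Phi v$ and $\Phi^Tu$. All other computation is free, and the output need not be sparse.

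**Theorem 2.** For each $0<\theta<1/3$ there is a constant $C_\theta$ with the following property. Let $L\ge1$ be an integer, $N\ge2k$, $k\ge C_\theta(L\ell)^4$ and $M\ge C_\theta k\ell$. Suppose a deterministic algorithm uses at most
$$\tfrac1{160}(\theta k)^{1/3}(L\ell)^{2/3}$$
products. Then there are a $k$-sparse $x$ and a matrix $\Phi\in\mathbb R^{M\times N}$ with
$$1-\theta\le\alpha_{2k}\le\beta_1\le1+\theta\tag{22}$$
such that, given $y=\Phi x$, the output $\hat x$ satisfies $\|x-\hat x\|_2>2^{-L}\|y\|_2/5$.

Conversely, Lemma 1(i) and Theorem 1, applied with $L+6$, give an error of at most $2^{-L}\|y\|_2/5$ for all noiseless $k$-sparse problems in the class (22). For fixed $\theta$ and in the stated range, the optimal number of products is therefore
$$\Theta\big(k^{1/3}(L\log(N/k))^{2/3}\big).$$

The proof uses a resisting oracle in the tradition of Nemirovsky [22], combined with a vertex argument of Beck–Fiala type [23]. The signal has $L+1$ scales. At each scale, a product eliminates only a small fraction of the possible support positions.

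*Proof.* Put
$$m=\frac{k}{4(L+1)},\quad B=\Big\lfloor\frac N{L+1}\Big\rfloor,\quad r=\Big\lfloor\frac{(\theta m\ell^2)^{1/3}}{40}\Big\rfloor,\quad K=(L+1)(r+1).$$
For $C_\theta$ large enough, the hypothesis on $k$ gives
$$r\ge\ell^2,\qquad8(r+1)K\le m.\tag{23}$$
The number $n$ of products is at most $Lr$. Define $p$ by $(1+p)^r=B/m$. Since $2N/k\le B/m\le4N/k$ and $\ell\ge2$, we have
$$\ell/(3r)\le p\le1 .$$

*Step 1: a chain of orthogonal vectors.* Fix disjoint blocks of $B$ coordinates, numbered $t=0,\dots,L$. We construct $r+1$ mutually orthogonal vectors in each block, one at a time. Each must also be orthogonal to a *forbidden list*, which may grow during the construction but never has more than $n+1$ members. Each new vector is thus subject to at most $n+1+r\le K$ homogeneous linear equations.

Consider one block. Let $f^0$ be a vertex of the polytope cut from $[-1,1]^B$ by the current equations, and put $I_0=\{i:|f_i^0|=1\}$. For $j=1,\dots,r$, let $f^j$ vanish outside $I_{j-1}$, and put
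$$f_i^j=(1+p)^{j-1}f_i^0w_i\qquad(i\in I_{j-1}).$$
Here $w$ is a vertex of the polytope cut from $[-1,p]^{I_{j-1}}$ by the current equations on $f^j$. Put $I_j=\{i\in I_{j-1}:w_i=p\}$.

These polytopes contain zero. At any vertex, all but at most $K$ coordinates are endpoints of their interval. Orthogonality to $f^0$ gives $\sum_iw_i=0$, and hence
$$(1+p)|I_j|\le|I_{j-1}|\le(1+p)(|I_j|+K).$$
With $B-K\le|I_0|\le B$ and (23), this yields
$$\tfrac12B(1+p)^{-j}\le|I_j|\le B(1+p)^{-j}.$$

The sum $f^0+\dots+f^r$ has entries of modulus $B/m$ on $I_r$, and $m/2\le|I_r|\le m$. It vanishes wherever some $w_i$ was $-1$. At most $(r+1)K\le m/8$ other coordinates remain, and there its modulus is at most $B/m$.

Next, $\sum_iw_i=0$ implies
$$\sum_iw_i^2=p|I_{j-1}|-\sum_i(p-w_i)(1+w_i)\ge p|I_{j-1}|-K\ge\tfrac12p|I_{j-1}|,$$
because $p|I_{j-1}|\ge m/(4r)\ge2K$. Consequently
$$\frac{|f_i^j|}{\|f^j\|_2^2}\le\frac{4|w_i|}{pB}\quad(j\ge1),\qquad\frac{|f_i^0|}{\|f^0\|_2^2}\le\frac2B .$$
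A given coordinate has $w_i\ne p$ in at most one of the steps in which it takes part. Hence
$$\sum_{j=0}^r\frac{(f_i^j)^2}{\|f^j\|_2^4}\le\frac{16}{B^2}(1+r+p^{-2})\le\frac{176r^2}{B^2\ell^2}.$$

Multiply the vectors of block $t$ by $2^{-t}\sqrt m/B$, and renumber all of them consecutively as $f^0,\dots,f^{K-1}$. Let $\mathcal B_t$ be the set of indices of the vectors in block $t$. Put
$$\hat f^j=f^j/\|f^j\|_2^2,\qquad\hat f^{-1}=0,\qquad x=\sum_jf^j .$$
Then $x$ is $k$-sparse, and for every coordinate $i$ in block $t$,
$$\tfrac12\,4^{-t}\le\sum_{j\in\mathcal B_t}\|f^j\|_2^2\le\tfrac32\,4^{-t},\qquad\sum_j(\hat f_i^j)^2\le\frac{176\cdot4^tr^2}{m\ell^2}.\tag{24}$$

*Step 2: a Gram matrix.* Let $c_0=12$, and let $c_j=12(r+1)4^{-t}$ for all other $j\in\mathcal B_t$. Let $P$ be the orthogonal projection onto the span of the $f^j$, and define
$$A=I-P+\sum_jc_j(\hat f^j-\hat f^{j-1})(\hat f^j-\hat f^{j-1})^T .$$
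Since $\langle\hat f^j,x\rangle=1$ for all $j\ge0$,
$$Ax=12\hat f^0,\qquad x^TAx=12 .$$
For $i$ in block $t$, only terms with $c_j\le24r\,4^{-t}$ contribute to $A_{ii}$. So (24) gives
$$A_{ii}\le1+\frac{4\cdot24\cdot176\,r^3}{m\ell^2}\le1+\theta/3 .$$
Outside the blocks, $A_{ii}=1$.

We claim that $A\succeq I$. Given $h$, put $g_j=\langle\hat f^j,h\rangle$ and $D_t^2=\sum_{j\in\mathcal B_t}c_j(g_j-g_{j-1})^2$. We have $\sum_{j\in\mathcal B_t}1/c_j\le4^t/6$. Telescoping and Cauchy–Schwarz give
$$|g_j|\le6^{-1/2}\sum_{t'\le t}2^{t'}D_{t'}\qquad(j\in\mathcal B_t).$$
By (24) and Young's convolution inequality,
$$\|Ph\|_2^2=\sum_j\|f^j\|_2^2g_j^2\le\frac14\sum_t\Big(\sum_{t'\le t}2^{t'-t}D_{t'}\Big)^2\le\sum_tD_t^2 .$$
Since $h^TAh=\|h-Ph\|_2^2+\sum_tD_t^2$, the claim follows.

*Step 3: answering the queries.* Construct $f^0$ and give the algorithm any $y$ with $\|y\|_2^2=12$. Let $Y$ be the span of $y$ and the answers given so far to queries of the form $\Phi v$. We also keep a subspace $Z\perp Y$, initially zero. The $j$th query is answered as follows.

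If the query is $\Phi v$, add $v$ to the forbidden list and construct $f^j$. All of $f^j,f^{j+1},\dots$ will be orthogonal to $v$, so $Av$ is already determined by $f^0,\dots,f^j$. Answer with a vector in $Z^\perp$ whose inner products with $y$, with the earlier answers $\Phi v'$, and with itself are $v^TAx$, $v^TAv'$ and $v^TAv$. Such a vector exists because $A$ is positive definite however the chain is completed, and because $(Y+Z)^\perp\ne\{0\}$.

If the query is $\Phi^Tu$, construct $f^j$ and write $P_Yu=a_0y+\sum_ia_i\Phi v^i$ in terms of the earlier answers. Answer $a_0Ax+\sum_ia_iAv^i$, and add $u-P_Yu$ to $Z$.

When the algorithm returns $\hat x$, add $\hat x$ to the forbidden list and complete the chain. Since $n<L(r+1)$, all vectors of the last block are orthogonal to $\hat x$. Therefore
$$\|x-\hat x\|_2^2\ge\tfrac12\,4^{-L}=4^{-L}\|y\|_2^2/24 .$$

*Step 4: a matrix consistent with the answers.* Let $X$ be the span of $x$ and the queried vectors $v$, with the inner product defined by $A$. The answers, together with $x\mapsto y$, define an isometry $V:X\to Y$. Let $\Pi$ be the $A$-orthogonal projection onto $X$, and put
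$$\Phi=V\Pi+WA^{1/2}(I-\Pi),$$
where $W$ maps $\mathbb R^N$ into $(Y+Z)^\perp$. For any such $W$ we have $\Phi x=y$, $\Phi^T\Phi v=Av$ for $v\in X$, and $\Phi^TZ=\{0\}$. Thus $\Phi$ reproduces every answer.

To choose $W$ we use a standard embedding result ([24, Lemma 5.1] and a union bound). Given $\mathcal N$ subspaces of dimension at most $d$, some linear map into dimension $M'$ preserves squared norms on all of them up to factors $1\pm\varepsilon$, provided that $M'\ge C(\varepsilon)(d+\log\mathcal N)$.

Apply this with $\varepsilon=\theta/3$ to the images under $A^{1/2}(I-\Pi)$ of the $\binom N{2k}$ coordinate subspaces of dimension $2k$. There is enough room, since $\dim(Y+Z)\le n+1\le k$ and $M\ge C_\theta k\ell$. For all $2k$-sparse $h$ we obtain
$$(1-\theta/3)\,h^TAh\le\|\Phi h\|_2^2\le(1+\theta/3)\,h^TAh .$$
By Step 2, $\alpha_{2k}\ge1-\theta/3$ and $\beta_1\le(1+\theta/3)^2\le1+\theta$. This proves (22). ∎

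## 5. Discussion and conclusion

With one additional residual comparison, AIHT needs no condition on $\beta_{2k}$ or on the step-size. It suffices that $\beta_1<2\alpha_{2k}$, or more generally that (4) holds with known constants. The new guarantee comes from the candidates $z^n$, while the step (2) preserves the guarantee of [1].

The exponent $2/3$ of the precision comes from two budgets that all stages share. Each entry of the signal has to be found only once, which is (10). Each column has a bounded amount of energy to reveal, which is (16). The factor $\log^{2/3}(N/k)$ is the cost of not knowing the support, since with a known support Theorem 1 could be applied to just $2k$ columns. Theorem 2 shows that, in its range, this cost multiplies the cost of precision.

Our bounds count iterations and matrix-vector products. They do not count the arithmetic and storage of the quadratic programs. The numerical constants are large, and we report no experiments. We have not determined the optimal count when $k$ is smaller than a constant multiple of $(L\ell)^4$, or for randomised algorithms. Randomised lower bounds for matrix games are studied in [25].
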